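\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An $O(\log\Phi+n\log\log\kappa)$ Randomized Linear Decision Tree\\ for Projecting Onto Any Polyhedral Norm Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

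\begin{document}
\maketitle

\begin{abstract}
The proximal map of the ordered weighted $\ell_1$ (OWL) norm and the projection onto its ball can both be computed in $O(n\log n)$ operations. We show that a match of this kind is a general phenomenon when only branching steps are counted. For every $n$-dimensional polytope with $\Phi$ flags and condition number $\kappa$, we construct a zero-error randomized linear decision tree that projects any real vector exactly with $O(\log\Phi+n\log\log\kappa)$ sign tests. Even linear optimization requires $\frac12(\log\Phi-n\log n-1)$ tests. Consequently, for a polyhedral norm with data of polynomial bit length, the norm, its dual norm, its proximal map and the projection onto its ball all require the same number of tests, up to a constant factor and an additive $O(n\log n)$. The trees depend on the polytope, and the cost of constructing them is not counted.
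\end{abstract}

\section{Introduction}

Polyhedral norms are a standard way to impose structure on a predictor. Given such a norm $f$ on $\R^n$, a matrix $A$ and a vector $b$, one solves the constrained regression problem
\begin{align}\label{eq:ivanov}
\operatorname*{minimize}_{x\in\R^n}\ \tfrac12\|Ax-b\|^2\qquad\text{subject to: } f(x)\le 1,
\end{align}
or its penalized counterpart. With $\cB:=\{x\mid f(x)\le1\}$, splitting methods for the two problems repeatedly evaluate, respectively,
\[
\Pi_{\cB}(z):=\argmin_{x\in\cB}\|x-z\|\qquad\text{and}\qquad
\prox_f(z):=\argmin_{x\in\R^n} f(x)+\tfrac12\|x-z\|^2 .
\]

Davis~\cite{davis} remarks that the second map may be much cheaper than the first. He shows that for the OWL norm both can be computed in $O(n\log n)$ operations, and he suggests that this is optimal because evaluating the norm already involves a sort. This raises two questions about an arbitrary polyhedral norm. Which property of $\cB$ determines the cost of projection? Can projection cost much more than the proximal map, or than evaluating $f$?

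We study these questions in the linear decision tree model. The norm is fixed, the input $z$ is an arbitrary real vector, and an algorithm pays one unit whenever it branches on the sign of an affine function of $z$. Sorting, median finding and pooling adjacent violators all branch in this way.

\medskip
\textbf{Related work.} Fast exact projections have been designed one family at a time. For the OWL norm, the proximal map is computed in~\cite{bogdan,zeng} and the projection in~\cite{davis,lili}. Top-$k$ sums are treated in~\cite{roth}, and~\cite{combettes} compares projection with linear optimization on several sets. Two general methods are available. Megiddo's parametric search~\cite{megiddo} turns a deterministic tree of depth $D$ for $\prox_f$ into a tree of depth $O(D^2)$ for $\Pi_\cB$. Alternatively, one can locate $z$ among all hyperplanes that bound the affine pieces of $\Pi_\cB$. After the work in~\cite{madh,meiser,klm}, Hopkins, Kane, Lovett and Mahajan~\cite{hklm} located a point among $m$ arbitrary hyperplanes by a randomized tree of depth $\tilde O(n\log m)$. For a polytope with $\Phi$ flags (maximal chains of faces), this yields $\tilde O(n\log\Phi)$ tests, the best general bound we know of. Lower bounds that count faces go back to Yao and Rivest~\cite{yao}.

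\medskip
\textbf{Contributions.} We give a zero-error randomized tree that projects onto any $n$-dimensional polytope with
\begin{align}\label{eq:main}
O(\log\Phi+n\log\log\kappa)
\end{align}
tests (Theorems~\ref{thm:correct} and~\ref{thm:complexity}), where $\kappa$ is the condition number in Definition~\ref{def:flags}. For data of polynomial bit length, \eqref{eq:main} is $O(\log\Phi)$. This removes a factor of $n$ from the previous bound, and it is optimal up to a constant factor and an additive $O(n\log n)$ (Proposition~\ref{prop:lower}).

A polytope and its polar have equally many flags. Hence, for such data, projecting onto $\cB$ takes at most a constant times as many tests as evaluating $\prox_f$ or $f$, plus $O(n\log n)$ (Corollary~\ref{cor:norms}). Under the same assumption, $O(n\log m)$ tests suffice to optimize over, or project onto, a polytope given by $m$ inequalities, and to locate a point among $m\ge n$ hyperplanes through the origin (Corollary~\ref{cor:examples}). All of these are bounds on tests and not on running time.

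The main new step is a family of local norms under which the candidate locations of $z$ can be searched at a cost of $O(1)$ tests per bit of information. Several ingredients are borrowed. The unit balls of these norms are sums of a primal and a dual Macbeath region. Hierarchies of Macbeath regions were used for approximate membership in~\cite{arya}, and their connection with flags appears in~\cite{schutt,vernicos}. We center them by barrier smoothing~\cite{chua}, using the characteristic function of a cone~\cite{guler}. Choosing a smallest heavy ball is a device from separator theorems~\cite{harpeled}, and splitting an input at a gap between scales is familiar from~\cite{madh,frank}. Our lower bound adapts the argument of~\cite{yao}.

\medskip
\textbf{Organization.} Section~\ref{sec:defs} defines the model and states the lower bound. Section~\ref{sec:reduce} describes the smaller problems that arise during the algorithm, Section~\ref{sec:norms} introduces the local norms, and Section~\ref{sec:types} partitions the inputs into finitely many types. Section~\ref{sec:alg} contains the algorithm and its analysis, and Section~\ref{sec:apps} the applications. The longer proofs are in the appendix.

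\section{Basic Properties and Definitions}\label{sec:defs}

Throughout, $n\ge2$, $N:=n+1$, logarithms have base $2$, and $\|\cdot\|$ is the Euclidean norm. We fix an $n$-dimensional polytope $P\subset\R^n$ with support function $h_P(z):=\max_{x\in P}\ip{z,x}$. (A polytope of lower dimension is treated inside its affine hull, since projecting onto that hull needs no test.) The faces of $P$ include $P$ and $\emptyset$, and $\dim\emptyset=-1$.

\begin{definition}[Linear Decision Trees]
A \emph{test} reveals whether an affine function of $z$ is negative, zero or positive. A \emph{zero-error randomized tree of depth $D$} for a map $g$ is a distribution over decision trees that make at most $D$ tests. Each leaf either reports failure or is labeled with an affine map that equals $g$ at every input reaching that leaf. For each input, the probability of failure must be at most $1/2$. The least such depth is denoted by $D(g)$.
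\end{definition}

Repeating until success always gives the exact answer, after at most $2D(g)$ tests in expectation.

\begin{definition}[Flags and Condition Number]\label{def:flags}
For faces $F\subseteq G$, let $\Phi[F,G]$ be the number of maximal chains of faces from $F$ to $G$, and let $\Phi=\Phi(P):=\Phi[\emptyset,P]$. Let $\Delta$ be the least positive distance from a vertex of $P$ to the hyperplane of a facet. Then $\kappa=\kappa(P):=\max\{4,\operatorname{diam}(P)/\Delta\}$.
\end{definition}

Every $k$-face has at least $k+1$ facets, so $\Phi\ge(n+1)!$. We say that $P$ has \emph{data of polynomial bit length} if it is given by any number of inequalities, or as the convex hull of any number of points, whose entries are integers with $n^{O(1)}$ bits. Cramer's rule then gives $\log\kappa\le n^{O(1)}$, so that $n\log\log\kappa=O(n\log n)=O(\log\Phi)$.

\begin{proposition}[Lower Bound]\label{prop:lower}\leavevmode
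\begin{enumerate}
\item A zero-error randomized tree for $\Pi_P$ yields one of the same depth for $h_P$ whose successful leaves each name a maximizer. In particular, $D(h_P)\le D(\Pi_P)$.
\item We have $D(h_P)\ge\max\{n,\ \frac12(\log\Phi-n\log n-1)\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Auerbach's lemma states that every norm $|\cdot|$ on a space of dimension at most $n$ admits linear coordinates $v_k$ with
\begin{align}\label{eq:auerbach}
\max_k|v_k|\le|v|\le n\max_k|v_k|.
\end{align}
The next lemma is our only use of randomness.

\begin{lemma}[Random Functionals]\label{lem:random}
For each such norm there is a random linear functional $\ell$ such that $|\ell(v)|\le|v|$ always holds, and $\Pr[\,|\ell(v)|\le\gamma|v|\,]\le n^2\gamma$ for all $v\ne0$ and $\gamma>0$.
\end{lemma}
\begin{proof}
Put $\ell(v)=\frac1n\sum_k\xi_kv_k$ with independent $\xi_k$ uniform on $[-1,1]$. Condition on all $\xi_k$ except the one at the largest $|v_k|$. Then $\ell(v)$ is uniform on an interval of length at least $2|v|/n^2$.
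\end{proof}

\subsection{A Simplification of the Projection Problem}\label{sec:reduce}

Rescale so that $\operatorname{diam}(P)=1$. Let $F_P(z)$ be the smallest face containing $\Pi_P(z)$, and let $G_P(z)\supseteq F_P(z)$ be the face on which $\ip{z-\Pi_P(z),\cdot}$ is maximized. It suffices to find $F_P(z)$, because $\Pi_P(z)$ is the projection of $z$ onto its affine hull.

A \emph{state} is a pair of faces $F\subseteq G$ with $G\neq\emptyset$. It is \emph{valid} if $F\subseteq F_P(z)$ and $G_P(z)\subseteq G$. Write $\lin E$ for the linear space parallel to a face $E$, with $\lin\emptyset=\{0\}$. To a state we attach the space $W:=\lin G\cap(\lin F)^\perp$, the orthogonal projector $\pi$ onto $W$, and a vertex $o$ of $F$ (of $G$, if $F=\emptyset$). We put
\[
\bar z:=\pi(z-o),\qquad
Q:=\begin{cases}G-o&\text{if }F=\emptyset,\\ \operatorname{cone}\pi(G-o)&\text{if }F\ne\emptyset.\end{cases}
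\]
Thus $Q$ is a polytope or a pointed cone. It contains $0$ and is full-dimensional in $W$. We identify its nonempty faces with the nonempty faces $E$ of $P$ such that $F\subseteq E\subseteq G$. Since $\lin G=\lin F\oplus W$,
\begin{align}\label{eq:pairing}
\ip{\pi u,\pi(p-o)}=\ip{u,p-o}\qquad\text{whenever }p\in G\text{ and }u\perp\lin F.
\end{align}

\begin{proposition}[Reduction to a State]\label{prop:reduce}
In a valid state, $F_Q(\bar z)=F_P(z)$ and $G_Q(\bar z)=G_P(z)$.
\end{proposition}
\begin{proof}
Let $x=\Pi_P(z)$ and $u=z-x$, so that $\bar z=\pi(x-o)+\pi u$. The first summand lies in the relative interior of the face $F_P(z)$ of $Q$. Since $F\subseteq G_P(z)\subseteq G$, Equation~\eqref{eq:pairing} shows that $\ip{\pi u,\cdot}$ is maximized over $Q$ exactly on the face $G_P(z)$. Hence $\Pi_Q(\bar z)=\pi(x-o)$, and both identities follow.
\end{proof}

Next we introduce coordinates. For a nonempty face $E$ of $P$, let $p_E$ be the average of $\dim E+1$ affinely independent vertices of $E$. Let $q_E$ be the average of $n-\dim E$ linearly independent unit outer normals of facets containing $E$, with $q_P=0$. For nonempty $E$ and $E'$, put $\sigma(E,E'):=h_P(q_{E'})-\ip{q_{E'},p_E}$ and $\sigma(E,\emptyset):=1$. For a proper nonempty face $E'$, this is an average of at most $nN$ distances from vertices to facet hyperplanes, and all of them vanish exactly when $E\subseteq E'$. Therefore
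\begin{align}\label{eq:sigma}
\sigma(E,E')=0\ \text{ if }E\subseteq E',\qquad \frac1{nN\kappa}\le\sigma(E,E')\le1\ \text{ otherwise.}
\end{align}

For the rest of this section, fix a state with $W\neq\{0\}$ and a power of two $r\le1$, where $r=1$ if $Q$ is a cone. Let $K:=rQ$, $\bar p_E:=\pi(p_E-o)$ and $\bar q_E:=\pi q_E$. These vectors have length at most $1$. They lie in the relative interiors of the face $E$ of $Q$ and of its normal cone, respectively. By barycentric subdivision, every $\zeta\in W$ can be written as $\zeta=x+u$ with
\begin{align}\label{eq:expansion}
x=\Pi_K(\zeta)=\sum_i\lambda_i\bar p_{F_i},\qquad u=\sum_j\mu_j\bar q_{G_j}.
\end{align}
Here the $F_i\supsetneq F$ form a chain with largest member $F_K(\zeta)$, and the $G_j\subsetneq G$ form a chain with smallest member $G_K(\zeta)$. The first chain is empty if $F_K(\zeta)=F$, and the second if $G_K(\zeta)=G$. The \emph{coefficients} $\lambda_i,\mu_j$ are positive, and there are at most $N$ of them. If $Q$ is a polytope, then $\sum_i\lambda_i=r$.

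For $F\subseteq E\subseteq G$, we define the \emph{slacks}
\[
a_E(\zeta):=\sum_i\lambda_i\sigma(F_i,E)\qquad\text{and, if }E\neq\emptyset,\qquad b_E(\zeta):=\sum_j\mu_j\sigma(E,G_j).
\]
Let $g_E(p):=h_K(\bar q_E)-\ip{\bar q_E,p}$ and $g_\emptyset:\equiv r$. These affine functions are nonnegative on $K$ and $1$-Lipschitz. The function $y:=\sum_j\mu_jg_{G_j}$ equals $p\mapsto\ip{u,x-p}$, and \eqref{eq:pairing} gives
\begin{align}\label{eq:slacks}
a_E(\zeta)=g_E(x),\qquad b_E(\zeta)=y(r\bar p_E)/r.
\end{align}

\subsection{Local Norms}\label{sec:norms}

The affine pieces of $\Pi_K$ can be long and thin in unrelated directions, so no single norm describes them well. The following proposition supplies one norm for each point $\zeta$ and each resolution $t$. Up to factors polynomial in $n$, nearby points have the same norm, and the unit balls shrink as $t$ decreases. Put $\Lambda:=7N$ and $\tau(\eps):=\eps\min\{\eps,r\}$.

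\begin{proposition}[Local Norms]\label{prop:norms}
There are norms $\|\cdot\|_{\zeta,t}$ on $W$, indexed by $\zeta\in W$ and $t>0$, with the following properties for $0<\eps\le1$.
\begin{enumerate}
\item\label{n:compare} If $\|\zeta'-\zeta\|_{\zeta,t}\le\frac12$ and $t'\le t$, then $\Lambda^{-1}\|v\|_{\zeta,t}\le\|v\|_{\zeta',t'}\le\Lambda(t/t')\|v\|_{\zeta,t}$.
\item\label{n:ball} We have $\|v\|_{\zeta,t}\le\|v\|/\sqrt t$ and $\|v\|_{\zeta,\tau(\eps)}\le\|v\|/\eps$.
\item\label{n:coeff} Let $\zeta$ have the expansion~\eqref{eq:expansion}. Suppose that $|\lambda_i'|\le\lambda_i$ and $|\mu_j'|\le\mu_j$, and that $\sum_i\lambda_i'=0$ if $Q$ is a polytope. Then $\|\sum_i\lambda_i'\bar p_{F_i}+\sum_j\mu_j'\bar q_{G_j}\|_{\zeta,t}\le\Lambda$.
\item\label{n:slack} If $\|\zeta'-\zeta\|_{\zeta,\tau(\eps)}\le\frac12$, then $a_E(\zeta')\le\Lambda^2(a_E(\zeta)+\eps)$ and $a_E(\zeta)\le\Lambda^2(a_E(\zeta')+\eps)$. The same holds for $b_E$.
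\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:norms}.
\end{proof}

\subsection{A Partition Into Types}\label{sec:types}

Let $C_0$ be a sufficiently large absolute constant, and set
\begin{align}\label{eq:params}
X:=C_0(n+\log\Phi+\log\kappa),\quad \delta:=X^{-2},\quad \theta:=\frac1{8n\Lambda},\quad \eta:=\frac{\delta\theta}{320n^4\Lambda^5},\quad \eta':=\frac{\eta}{4\Lambda}.
\end{align}
Let $H$ be the least power of two with $H\ge\kappa/\eta'$. Then $1/\eta'=X^{O(1)}$ and $\log H=O(X)$. We freely use immediate consequences of these values, such as $H\ge\Lambda^2$ and $H\ge nN\kappa$. In particular, every nonzero value of $\sigma$ is at least $1/H$. Put $\eps_h:=H^{-1-9h}$ for $0\le h\le N$.

Let $Z:=\{\zeta\in W\mid\|\zeta\|\le H\}$ if $F=\emptyset$ and $r=1$. Otherwise, let $Z:=\{\zeta\in W\mid\frac12\le\|\zeta\|\le H\}$. Every $\zeta\in Z$ has a coefficient of size at least $1/(2N)\ge\eps_0$. It has at most $N-1$ others, so there is a least $h\in\{1,\dots,N\}$ such that no coefficient lies in $(\eps_h,\eps_{h-1})$. Coefficients of size at least $\eps_{h-1}=H^9\eps_h$ are \emph{large}, and the rest are \emph{small}. The \emph{type} of $\zeta$ records:
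\begin{itemize}
\item the index $h$;
\item the list of faces $F_i$ and the list of faces $G_j$ that have large coefficients;
\item the integer $\lfloor\log_{1+\eta'}\nu\rfloor$ for each large coefficient $\nu$.
\end{itemize}

For each type that occurs, choose a representative $c\in Z$ and put
\[
\eps_c:=\eps_h,\qquad t_c:=\tau(H^2\eps_c),\qquad t_c^*:=\tau(H^6\eps_c).
\]
Let $F_c$ be the largest $F_i$ with a large coefficient, or $F$ if there is none. Let $G_c$ be the smallest $G_j$ with a large coefficient, or $G$ if there is none. Then $(F_c,G_c)$ is a state, with space $W_c\subseteq W$ and projector $\pi_c$, and
\[
k_c:=(\dim F_c-\dim F)+(\dim G-\dim G_c)\ge1.
\]
The next proposition shows that a representative close to the input allows us to move to this smaller state.

\begin{proposition}[Types]\label{prop:types}
Let $c$ be a representative and let $\zeta\in W$.
\begin{enumerate}
\item\label{t:cover} If $\zeta\in Z$ has the same type as $c$, then $\|\zeta-c\|_{c,t_c}\le\eta$.
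\item\label{t:safe} If $\|\zeta-c\|_{c,t_c^*}\le\frac12$, then $F_c\subseteq F_K(\zeta)$ and $G_K(\zeta)\subseteq G_c$.
\item\label{t:tail} Let $o^*\in P$ belong to each of the faces $F$ and $F_c$ that is nonempty. If $\|\zeta-c\|_{c,t_c}\le\frac12$, then $\|\pi_c\zeta-r\pi_c(o^*-o)\|\le4H^4\eps_c$.
\item\label{t:weights} There are finitely many types. For some $M=X^{O(1)}$ independent of the state and of $r$, the weights $w_c:=M^{-k_c}\,\Phi[F_c,G_c]/\Phi[F,G]$ have sum at most $1$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:types}.
\end{proof}

\section{The Algorithm}\label{sec:alg}

The algorithm rests on the following search procedure. Each of its steps either finds a representative close to the input or discards a constant fraction of the remaining weight. A step uses at most three tests, whatever the dimension.

\begin{proposition}[Weighted Search]\label{prop:search}
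There is a randomized procedure that makes at most three tests on $\zeta\in W$ per step, and that either returns a representative or fails. It has the following properties.
\begin{enumerate}
\item A run that returns $c$ has $O(1+\log(1/w_c))$ steps. A run that fails has $O(1+\max_c\log(1/w_c))$ steps.
\item In each step, conditionally on the past, an event called a \emph{mistake} has probability at most $\delta$. If $\zeta\in Z$ and no mistake occurs, then the procedure returns some $c$ with $\|\zeta-c\|_{c,t_c}\le\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:search}.
\end{proof}

The algorithm repeatedly rescales its input, runs this search, and moves to a smaller state. Checking each round separately could cost $n$ tests per round, so all rounds are checked together at the end.

\begin{algo}[Algorithm to compute $\Pi_P(z)$]\label{alg:main}
Let $z\in\R^n$.

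\smallskip\noindent{\bf Initialize:} $(F,G)\leftarrow(\emptyset,P)$.

\smallskip\noindent{\bf Repeat} while $W\ne\{0\}$:
\begin{enumerate}
\item\label{s:scale} Scaling: draw $\ell$ from Lemma~\ref{lem:random} for the Euclidean norm on $W$. Test the sign of $\ell(\bar z)$, and put $\rho:=|\ell(\bar z)|$.
\begin{enumerate}
\item If $F\neq\emptyset$ and $\rho=0$, leave the loop.
\item If $F\neq\emptyset$ and $\rho>0$, set $s\leftarrow1/\rho$ and $r\leftarrow1$.
\item\label{s:far} If $F=\emptyset$ and $\rho>1/\eps_N$, set $s\leftarrow1/\rho$ and $r\leftarrow\eps_N$.
\item If $F=\emptyset$ and $\rho\le1/\eps_N$, find the least integer $j\ge0$ with $\rho\le2^j$ by bisection. Set $s\leftarrow2^{-j}$ and $r\leftarrow2^{-j}$.
\end{enumerate}
\item Search: apply Proposition~\ref{prop:search} to $\zeta:=s\bar z$, with $K=rQ$. If it fails, then fail. Otherwise, let $c$ be its output.
\item Update: $(F,G)\leftarrow(F_c,G_c)$.
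\end{enumerate}

\noindent{\bf Verify:} Let $o^*$ be a vertex of the first nonempty $F$ that occurred. If there was none, the final $G$ is a vertex, and we let $o^*$ be that vertex. Choose an orthonormal basis of $\R^n$ that contains a basis of each of the nested spaces $W$, and test the signs of the coordinates of $z-o^*$. Let $\omega(W)$ be the sum of the absolute values of the coordinates belonging to $W$. Fail unless all of the following hold.
\begin{enumerate}
\item[(V1)] The final space satisfies $\omega(W)=0$.
\item[(V2)] In each completed round, $s\,\omega(W_c)\le H^5\eps_c$.
\item[(V3)] In each completed round, all coordinates of $(I-\pi_c)(\zeta-c)$ lie in $[-\frac1{4n},\frac1{4n}]$. Here we use coordinates~\eqref{eq:auerbach} for the norm $\|\cdot\|_{c,t_c^*}$ on $W\cap W_c^\perp$.
\end{enumerate}

\noindent{\bf Output:} the projection of $z$ onto the affine hull of $F$, or the vertex $G$ if $F=\emptyset$.
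\end{algo}

On each branch, $1/s$ is a positive affine function of $z$. Hence a test of $\ip{v,\zeta}+v_0$ is a test of the affine function $\ip{v,\bar z}+v_0/s$ of $z$. Likewise, each $\omega(W)$ is affine in $z$ once the signs are known. Thus Algorithm~\ref{alg:main} is a randomized linear decision tree.

\begin{theorem}\label{thm:correct}
Whenever Algorithm~\ref{alg:main} does not fail, it outputs $\Pi_P(z)$.
\end{theorem}
\begin{proof}
The first state is valid. We show that a round that passes (V2) and (V3) preserves validity. In every round,
\begin{align}\label{eq:shift}
\pi_c\zeta-r\pi_c(o^*-o)=s\,\pi_c(z-o^*)+e,\qquad\text{where }\|e\|\le\eps_c.
\end{align}
Indeed, $e=(s-r)\pi_c(o^*-o)$. If $F\neq\emptyset$, this vanishes because $o,o^*\in F$. If $F=\emptyset$, then $|s-r|\le\eps_N$. Combining~\eqref{eq:shift} with (V2), and with Part~\ref{t:tail} of Proposition~\ref{prop:types} applied to the point $c$ itself, we get $\|\pi_c(\zeta-c)\|\le(H^5+1+4H^4)\eps_c\le2H^5\eps_c$. By Part~\ref{n:ball} of Proposition~\ref{prop:norms},
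\begin{align}\label{eq:tailsmall}
\|\pi_c(\zeta-c)\|_{c,t_c^*}\le2/H.
\end{align}
Together with (V3) and~\eqref{eq:auerbach}, this gives $\|\zeta-c\|_{c,t_c^*}\le\frac14+\frac2H$.

Write $\bar z=\bar x+\bar u$ with $\bar x=\Pi_Q(\bar z)$. Put $\zeta^\circ:=r\bar x+s\bar u$ in case~\ref{s:far}, and $\zeta^\circ:=\zeta$ in the other cases, where $K=sQ$. In all cases, Proposition~\ref{prop:reduce} shows that $F_K(\zeta^\circ)=F_P(z)$ and $G_K(\zeta^\circ)=G_P(z)$. Moreover, $\|\zeta^\circ-\zeta\|\le\eps_N\le\eps_c$, so
\[
\|\zeta^\circ-c\|_{c,t_c^*}\le\tfrac14+\tfrac2H+H^{-6}\le\tfrac12.
\]
By Part~\ref{t:safe} of Proposition~\ref{prop:types}, the state $(F_c,G_c)$ is valid.

Hence the final state is valid. If $F=\emptyset$, then $G$ is a vertex and equals $\Pi_P(z)$. Otherwise, (V1) gives $\bar z=0$, so $F_P(z)=F$ by Proposition~\ref{prop:reduce}.
\end{proof}

A single round can be expensive, but only if it eliminates many flags or many dimensions. The costs of the rounds therefore telescope.

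\begin{theorem}[Complexity of Algorithm~\ref{alg:main}]\label{thm:complexity}
For every $n$-dimensional polytope $P\subset\R^n$ and every $z\in\R^n$, Algorithm~\ref{alg:main} makes $O(\log\Phi+n\log\log\kappa)$ tests and fails with probability at most $1/2$. Thus, with an absolute implied constant,
\[
\max\{n,\tfrac12(\log\Phi-n\log n-1)\}\le D(h_P)\le D(\Pi_P)=O(\log\Phi+n\log\log\kappa).
\]
\end{theorem}
\begin{proof}
The numbers $k_c\ge1$ of the completed rounds sum to at most $N$. By Proposition~\ref{prop:search}, the total number of search steps in these rounds is
\[
O\Big(\sum_{\text{rounds}}\Big(1+\log\frac{\Phi[F,G]}{\Phi[F_c,G_c]}+k_c\log M\Big)\Big)=O(\log\Phi+n\log X).
\]
At most one search fails, and it obeys the same bound. Step~\ref{s:scale} uses $O(\log\log(1/\eps_N))=O(\log X)$ tests per round. The verification uses $O(n)$ tests, because the dimensions of the spaces $W\cap W_c^\perp$ sum to at most $n$. Finally, $n\log\log\Phi\le n\log n+\log\Phi$ and $n\log n=O(\log\Phi)$. Hence $n\log X=O(\log\Phi+n\log\log\kappa)$, which proves the bound on the number of tests.

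There are $O(X\log X)$ search steps, so a mistake occurs with probability $O(X^{-1}\log X)$. This is at most $1/4$ when $C_0$ is large. By Lemma~\ref{lem:random}, the probability that some round has $\bar z\neq0$ and $\rho\le\|\bar z\|/H$ is at most $Nn^2/H\le1/4$. Suppose that neither event occurs.

Then (V1) holds. In each round that reaches the search, $s\rho\le1$. Also $s\rho\ge\frac12$, unless $F=\emptyset$ and $r=1$. Hence $\zeta\in Z$, and the search returns $c$ with $\|\zeta-c\|_{c,t_c}\le\theta$. Part~\ref{t:tail} of Proposition~\ref{prop:types} and~\eqref{eq:shift} give $s\,\omega(W_c)\le5\sqrt nH^4\eps_c\le H^5\eps_c$. This is (V2), which in turn implies~\eqref{eq:tailsmall}. By Part~\ref{n:compare} of Proposition~\ref{prop:norms},
\[
\|(I-\pi_c)(\zeta-c)\|_{c,t_c^*}\le\Lambda\theta+\tfrac2H\le\tfrac1{4n},
\]
so (V3) holds as well, and the algorithm does not fail. The displayed bounds now follow from Theorem~\ref{thm:correct} and Proposition~\ref{prop:lower}.
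\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Projection Versus the Proximal Map}

\begin{corollary}\label{cor:norms}
Let $f$ be a polyhedral norm on $\R^n$ with unit ball $\cB$ and dual norm $f^*$, and let $\kappa=\kappa(\cB)$. Any two maps $g,g'$ among $f$, $f^*$, $\prox_f$ and $\Pi_\cB$ satisfy
\[
D(g)=O\big(D(g')+n\log n+n\log\log\kappa\big).
\]
If $\cB$ or its polar has data of polynomial bit length, then $D(g)=O(D(g')+n\log n)$.
\end{corollary}
\begin{proof}
Let $\cB^\circ$ be the polar. Then $f=h_{\cB^\circ}$ and $f^*=h_\cB$, and Moreau's identity gives $\prox_f=I-\Pi_{\cB^\circ}$. Polarity reverses the face lattice, so $\Phi(\cB^\circ)=\Phi(\cB)$. By Theorem~\ref{thm:complexity} and symmetry, it remains to show that $\kappa(\cB^\circ)\le\kappa(\cB)^2$.

Let $\operatorname{diam}\cB=2R$, and let $\ip{a,x}\le\beta$ define a facet of $\cB$, with $\|a\|=1$. The negative of a vertex of this facet has distance $2\beta$ from its hyperplane, so $\Delta/2\le\beta\le R$. The vertices of $\cB^\circ$ are the points $a/\beta$, so $\operatorname{diam}\cB^\circ\le4/\Delta$. For a vertex $v$ of $\cB$, the distance from $a/\beta$ to the facet hyperplane $\ip{v,\cdot}=1$ is $(\beta-\ip{a,v})/(\beta\|v\|)$. This is either zero or at least $\Delta/R^2$. Hence $\kappa(\cB^\circ)\le\max\{4,4R^2/\Delta^2\}\le\kappa^2$.
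\end{proof}

For an OWL norm with distinct positive weights, $\cB^\circ$ is a simple polytope with $2^nn!$ vertices, so $\Phi=2^n(n!)^2$. All four maps then need $\Omega(n\log n)$ tests, which agrees with the lower bound suggested in~\cite{davis}.

\subsection{Other Polytopes}

\begin{corollary}\label{cor:examples}
Assume that the fixed data below are integers with $n^{O(1)}$ bits, while the input $z$ is an arbitrary real vector. Zero-error randomized trees can:
\begin{enumerate}
\item project onto, or maximize $\ip{z,\cdot}$ over, a polytope in $\R^n$ given by $m$ inequalities, with $O(n\log m)$ tests;
\item project onto the unit ball of the norm $f(x)=\hat\phi(|x|)$ with $O(n\log n)$ tests, where $\hat\phi$ is the Lov\'asz extension of a nondecreasing submodular function that vanishes on $\emptyset$ and is positive on singletons~\cite{bach};
\item find the signs of $\ip{a_1,z},\dots,\ip{a_m,z}$, for fixed vectors $a_i$ and $m\ge n$, with $O(n\log m)$ tests.
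\end{enumerate}
\end{corollary}
\begin{proof}
Part 1: Boundedness forces $m>n$. A flag is obtained by making at most $n$ inequalities tight in succession, so $\Phi\le m^n$.

Part 2: The signs of $z$ and the order of its magnitudes determine a linear formula for $f(z)$, so $D(f)=O(n\log n)$. The coefficients of these formulas are, up to sign, differences of values of the submodular function, and $\cB^\circ$ is the convex hull of the coefficient vectors. Apply Corollary~\ref{cor:norms}.

Part 3: Add the coordinate vectors to the list, remove zero and repeated vectors, and take $P=\sum_i[-a_i,a_i]$. Its normal fan is the arrangement of the hyperplanes $a_i^\perp$. A flag is determined by a sequence of $n$ hyperplanes and $n$ choices of side, so $\Phi\le(4m)^n$. Fix a vector $v$ on none of the hyperplanes. Run the tree for $h_P$ on $z+\eps v$ and on $z-\eps v$ as $\eps\downarrow0$, trying each twice. Each test needs one test on $z$, since $v$ resolves ties. By bounded convergence, each trial fails with probability at most $1/2$. The two maximizing vertices reveal the signs of $\ip{a_i,z\pm\eps v}$. If these signs differ, then $\ip{a_i,z}=0$. Otherwise they equal the sign of $\ip{a_i,z}$.
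\end{proof}

Part 1 covers, for example, minimum cost flow on a fixed network with $n$ arcs and real costs, for which it gives $O(n\log n)$ tests. Part 3 gives $O(n\log n)$ tests for $k$-SUM with fixed $k$, $O(n\log n)$ tests for sorting the pairwise sums of two lists of length $n$, and $O(n^2)$ tests for finding the signs of all subset sums. The corresponding bounds in~\cite{klm} are larger by a factor of $\log n$, although those trees are deterministic and use only restricted tests.

\section{Conclusion}

For polytopes with data of polynomial bit length, the number of flags determines the zero-error linear decision tree complexity of exact projection, up to a constant factor and an additive $O(n\log n)$. To that accuracy, projecting onto such a norm ball takes no more tests than the proximal map or the norm itself. Some additive loss in terms of $\Phi$ is unavoidable, since the cube has $2^nn!$ flags and needs only $O(n)$ tests. We do not know whether randomization or the term $n\log\log\kappa$ can be removed. Our trees may be very expensive to construct, so the corresponding questions about running time are not settled here.

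\section*{Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Part 1: Run the tree on $sz$ as $s\to\infty$. The eventual sign of $\ip{v,sz}+v_0$ is determined by one test of $\ip{v,z}$. By bounded convergence, the failure probability remains at most $1/2$. At a successful leaf with affine label $L$, we have $L(sz)=\Pi_P(sz)\in P$ for all large $s$. Since $P$ is bounded, $L(sz)=L(0)=:x$. Thus $\ip{sz-x,p-x}\le0$ for all $p\in P$ and all large $s$, and $x$ maximizes $\ip{z,\cdot}$.

Part 2: Let $D=D(h_P)$. We may assume that no test is a constant function. The flags of $P$ correspond to the chains of normal cones $\{0\}=U_0\subset U_1\subset\dots\subset U_n$ with $\dim U_k=k$. For each chain, choose $v_k$ in the relative interior of $U_k$, and let $z_k(\eps):=\sum_{i=1}^k\eps^iv_i$. The vectors $v_1,\dots,v_n$ are independent, so every test is a nonzero polynomial along $z_n(\eps)$. In a fixed tree, this curve therefore reaches a single leaf for all small $\eps>0$, and all outcomes on the way are strict. By bounded convergence and averaging, some tree in the distribution sends at least $\Phi/2$ of the curves to successful leaves. At most $2^D$ leaves have only strict outcomes.

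Fix one of these successful leaves and a chain sent to it. The inputs reaching the leaf form an open polyhedron on which $h_P$ is affine, and this polyhedron meets the interior of $U_n$. Its closure $L$ is therefore contained in $U_n$. In particular, the leaf determines $U_n$, and each $L\cap U_k$ is a face of $L$.

Let $g\ge0$ be one of the at most $D$ inequalities defining $L$. The first nonzero coefficient of the polynomial $g(z_n(\eps))$ is positive, so its truncation $g(z_k(\eps))$ is nonnegative for small $\eps\ge0$. Thus $L\cap U_k$ contains an initial arc of $z_k$, and it has dimension $k$. Its span determines $U_k$. Distinct chains therefore give distinct complete chains of faces of $L$. There are at most $D^n$ of these, because each arises by making $n$ inequalities tight in succession. Also $D\ge n$, because $L$ has a vertex. We conclude that $\Phi/2\le2^DD^n$, and $n\log D\le n\log n+D$ finishes the proof.\qed

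\section{Proof of Proposition~\ref{prop:norms}}\label{app:norms}

Let $d:=\dim W+1\le N$, and let $\cA$ be the cone of affine functions on $W$ that are nonnegative on $K$. A point $p$ lies in $K$ if, and only if, $g(p)\ge0$ for all $g\in\cA$. The set $K$ has interior points and contains no line, so $\cA$ is pointed and has dimension $d$.

A \emph{pair for $\zeta$} is an element $(x,y)\in K\times\cA$ with $\zeta=x-\nabla y$. It has an associated compact symmetric convex set
\[
B(x,y):=\{v-\nabla\psi\mid x\pm v\in K,\ y\pm\psi\in\cA\}.
\]
The \emph{exact pair} is the pair $(x,y)$ in~\eqref{eq:slacks}, and it satisfies $y(x)=0$. Any two pairs for the same point have $x'-x''=\nabla y'-\nabla y''$, so
\begin{align}\label{eq:mono}
\|x'-x''\|^2=y'(x')+y''(x'')-y'(x'')-y''(x').
\end{align}

\begin{lemma}[Central Pairs]\label{lem:central}
For all $\zeta\in W$ and $t>0$, there is a pair $(x,y)$ for $\zeta$ with $x\in\operatorname{int}K$, $y(x)=dt$, and
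\begin{align}\label{eq:central}
t\,g(p)\le g(x)\,y(p)\qquad\text{for all }g\in\cA\text{ and }p\in K.
\end{align}
\end{lemma}
\begin{proof}
Let $\varphi(x):=\int_\cA e^{-g(x)}\,dg$. This function is finite and smooth on $\operatorname{int}K$, and $\ln\varphi$ is convex by H\"older's inequality. At a boundary point of $K$, some nonzero $g\in\cA$ vanishes and the integral diverges. By Fatou's lemma, $\varphi$ tends to infinity at the boundary. Hence $\frac12\|x-\zeta\|^2+t\ln\varphi(x)$ has an interior minimizer $x$. Its optimality condition is $\zeta=x-t\nabla\bar g$, where $\bar g$ is the mean of the density on $\cA$ proportional to $e^{-g(x)}$. Put $y:=t\bar g$.

Integration along rays gives $\bar g=d\gamma$, where $\gamma$ is the centroid of the $(d-1)$-dimensional convex body $S:=\{g\in\cA\mid g(x)=1\}$. Thus $y(x)=dt$. The classical Minkowski--Radon theorem states that $\gamma-(g-\gamma)/(d-1)\in S$ for every $g\in S$. Hence $g\le\bar g$ on $K$ for every $g\in S$, which is~\eqref{eq:central} after scaling.
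\end{proof}

We call this the \emph{$t$-pair} of $\zeta$, and we let $\|\cdot\|_{\zeta,t}$ be the gauge of its set $B(x,y)$. We begin with Part~\ref{n:ball}, which also shows that the gauge is a norm.

\smallskip
Part~\ref{n:ball}: Let $V:=\{v\mid x\pm v\in K\}$, and let $p\in K$. Taking $g\equiv1$ in~\eqref{eq:central} gives $y(p)\ge t$. Therefore $|g(p)-g(x)|\le g(x)y(p)/t$ for all $g\in\cA$, which means that $t(p-x)/y(p)\in V$. Consequently, for $\xi\in tV^\circ$, the function $\psi(p):=-\ip{\xi,p-x}$ satisfies $|\psi|\le y$ on $K$. This shows that $B(x,y)\supseteq V+tV^\circ$.

For a unit vector $e$ we have $h_V(e)h_{V^\circ}(e)\ge1$, so $h_V(e)+th_{V^\circ}(e)\ge2\sqrt t$. This proves the first inequality, and also the second when $\eps\le r$. If $\eps>r$, then $K$ is a polytope of diameter at most $r$. In that case $tV^\circ$ contains the ball of radius $t/r$, which equals $\eps$ when $t=\tau(\eps)$.

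\smallskip
The other parts follow from one comparison.

\begin{lemma}[Comparison of Pairs]\label{lem:compare}
Let $(x,y)$ be the $t$-pair of $\zeta$, and let $\|\zeta'-\zeta\|_{\zeta,t}\le\frac12$. Let $(x',y')$ be any pair for $\zeta'$ with $y'(x')\le dt$. Then
\[
g(x')\le\Lambda g(x)\ \text{ for all }g\in\cA,\qquad y'\le\Lambda y\ \text{ on }K,\qquad B(x',y')\subseteq\Lambda B(x,y).
\]
If $(x',y')$ is the $t'$-pair of $\zeta'$, where $t'\le t$, then these relations also hold with the two pairs interchanged and $\Lambda$ replaced by $\Lambda t/t'$.
\end{lemma}
\begin{proof}
By hypothesis, $\zeta'$ has a pair $(x'',y'')=(x+v/2,\,y+\psi/2)$ with $x\pm v\in K$ and $y\pm\psi\in\cA$. Thus $\frac12g(x)\le g(x'')\le\frac32g(x)$ for all $g\in\cA$, and $\frac12y\le y''\le\frac32y$ on $K$. By~\eqref{eq:mono},
\[
\tfrac12\big(y'(x)+y(x')\big)\le y'(x'')+y''(x')\le y'(x')+y''(x'')\le\big(1+\tfrac94\big)dt.
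\]
Hence $y'(x)\le\Lambda t$ and $y(x')\le\Lambda t$. The first relation now follows from~\eqref{eq:central} with $p=x'$, and the second from~\eqref{eq:central} with $g=y'$.

If $x'\pm v'\in K$, then $|\ip{\nabla g,v'}|\le g(x')\le\Lambda g(x)$ for all $g\in\cA$, so $x\pm v'/\Lambda\in K$. If $y'\pm\psi'\in\cA$, then $|\psi'|\le\Lambda y$ on $K$. This proves the inclusion. For the last assertion, repeat these deductions using~\eqref{eq:central} for the $t'$-pair, first with $p=x$ and then with $g=y$.
\end{proof}

Part~\ref{n:compare}: This restates the two inclusions in Lemma~\ref{lem:compare}.

\smallskip
Part~\ref{n:coeff}: Let $(x_0,y_0)$ be the exact pair of $\zeta$. Put $v:=\sum_i\lambda_i'\bar p_{F_i}$ and $\psi:=\sum_j\mu_j'g_{G_j}$. Then $x_0\pm v\in K$ and $y_0\pm\psi\in\cA$, and the vector in question is $v-\nabla\psi\in B(x_0,y_0)$. Apply Lemma~\ref{lem:compare} with $\zeta'=\zeta$.

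\smallskip
Part~\ref{n:slack}: Let $t=\tau(\eps)$, and let $(x_0,y_0)$ and $(x_t,y_t)$ be the exact pair and the $t$-pair of an arbitrary point. By~\eqref{eq:mono},
\[
\|\nabla y_t-\nabla y_0\|=\|x_t-x_0\|\le\sqrt{dt}\qquad\text{and}\qquad0\le y_t(x_0)\le dt.
\]
If $K$ is a polytope, then $y_0(x_0)=0$ and $\|r\bar p_E-x_0\|\le r$. If $K$ is a cone, then $y_0(0)=0$, $0\le y_t(0)\le y_t(x_t)=dt$, and $\|r\bar p_E\|\le r$. In both cases, $|(y_t-y_0)(r\bar p_E)|\le dt+r\sqrt{dt}$.

Since $t\le\eps^2$ and $t\le\eps r$, replacing the exact pair by the $t$-pair changes either expression in~\eqref{eq:slacks} by at most $2N\eps$. After this replacement, the values at $\zeta$ and $\zeta'$ are within a factor $\Lambda$ of each other, by Lemma~\ref{lem:compare}. The claim follows because $2N(\Lambda+1)\le\Lambda^2$.\qed

\section{Proof of Proposition~\ref{prop:types}}\label{app:types}

Write $\eps=\eps_c$, and let $\lambda_i,\mu_j$ be the coefficients of $c$.

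\smallskip
Part~\ref{t:cover}: Subtracting the two expansions gives
\[
\zeta-c=\sum_{\text{large}}\lambda_i'\bar p_{F_i}+\sum_{\text{large}}\mu_j'\bar q_{G_j}+e,
\]
where $|\lambda_i'|\le\eta'\lambda_i$, $|\mu_j'|\le\eta'\mu_j$ and $\|e\|\le2N\eps$. If $Q$ is a polytope, then the coefficients $\lambda$ of both points sum to $r$, so $|\sum\lambda_i'|\le N\eps$. If this sum is nonzero, subtract it from one of the $\lambda_i'$ and absorb the change in $e$. Because $N\eps\le\eta'H^9\eps$, we then have $\sum\lambda_i'=0$, $|\lambda_i'|\le2\eta'\lambda_i$ and $\|e\|\le3N\eps$. In either case, Parts~\ref{n:ball} and~\ref{n:coeff} of Proposition~\ref{prop:norms} give $\|\zeta-c\|_{c,t_c}\le2\eta'\Lambda+3N/H^2\le\eta$.

\smallskip
Part~\ref{t:safe}: Let $E=F_K(\zeta)$. Then $a_E(\zeta)=0$, so Part~\ref{n:slack} of Proposition~\ref{prop:norms} gives $a_E(c)\le\Lambda^2H^6\eps\le H^7\eps$. If $F_c\not\subseteq E$, then $F_c\ne F$, so $F_c$ has a large coefficient and $a_E(c)\ge H^9\eps/H$. This is a contradiction. The same argument with $E=G_K(\zeta)$ and $b_E$ shows that $G_K(\zeta)\subseteq G_c$.

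\smallskip
Part~\ref{t:tail}: Only small coefficients contribute to $a_{F_c}(c)$ and $b_{G_c}(c)$, so both are at most $N\eps$. By Part~\ref{n:slack} of Proposition~\ref{prop:norms}, both $a_{F_c}(\zeta)$ and $b_{G_c}(\zeta)$ are at most $H(N+H^2)\eps\le2H^3\eps$. Mark the expansion of $\zeta$ with tildes. Then
\[
\pi_c\zeta-r\pi_c(o^*-o)=\sum_i\tilde\lambda_i\,\pi_c(p_{\tilde F_i}-o^*)+\sum_j\tilde\mu_j\,\pi_cq_{\tilde G_j}.
\]
For a polytope this uses $\sum_i\tilde\lambda_i=r$, and for a cone it uses $\pi_c(o^*-o)=0$. The terms with $\tilde F_i\subseteq F_c$ or $\tilde G_j\supseteq G_c$ vanish. The remaining vectors have length at most $1$. By~\eqref{eq:sigma}, their coefficients sum to at most $H(a_{F_c}(\zeta)+b_{G_c}(\zeta))\le4H^4\eps$.

\smallskip
Part~\ref{t:weights}: Let $\zeta=x+u\in Z$. Since $0\in K$, both $\|x\|$ and $\|u\|$ are at most $\|\zeta\|\le H$. By~\eqref{eq:slacks}, we have $a_F(\zeta)\le\max\{1,\|x\|\}\le H$ and $b_G(\zeta)\le\|u\|\le H$. By~\eqref{eq:sigma}, every coefficient is therefore at most $H^2$. The large coefficients lie in $[\eps_N,H^2]$, so each recorded integer has at most $M_0=O(n\log H/\eta')=X^{O(1)}$ possible values. Put $M:=8NM_0$.

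Fix faces $F\subseteq F'\subseteq G'\subseteq G$, and let $k=(\dim F'-\dim F)+(\dim G-\dim G')$. A type with $(F_c,G_c)=(F',G')$ has at most $k$ large coefficients. Its two lists are subsets of maximal chains from $F$ to $F'$ and from $G'$ to $G$. Hence there are at most $N(2M_0)^k\,\Phi[F,F']\,\Phi[G',G]$ such types. When the dimensions of $F'$ and $G'$ are fixed,
\[
\sum_{F',G'}\Phi[F,F']\,\Phi[F',G']\,\Phi[G',G]=\Phi[F,G].
\]
Each $k$ allows at most $k+1$ pairs of dimensions. Thus $\sum_cw_c\le\sum_{k\ge1}(k+1)4^{-k}<1$.\qed

\section{Proof of Proposition~\ref{prop:search}}\label{app:search}

Put $\beta:=\theta/(4\Lambda^2)$ and $\alpha:=\delta\beta/(2n^2)$, so that $\eta=\alpha/(40n^2\Lambda^3)$. For each representative, let $S_c:=\{p\in W\mid\|p-c\|_{c,t_c}\le\eta\}$. These sets cover $Z$ by Proposition~\ref{prop:types}. Every $t_c$ is a power of two. All comparisons of norms below are instances of Part~\ref{n:compare} of Proposition~\ref{prop:norms}.

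The procedure maintains a set $\mathcal I$ of representatives, which initially contains all of them, and it fails if $\mathcal I$ becomes empty. We describe one step. Let $w$ be the total weight of $\mathcal I$ at its start. For $e\in\mathcal I$, define
\[
\mathcal I(e,t):=\{c\in\mathcal I\mid t_c\le t,\ \|c-e\|_{e,t}\le\alpha\}.
\]
This set is empty for small $t$. It equals $\mathcal I$ for large $t$, by Part~\ref{n:ball} of Proposition~\ref{prop:norms}. Let $t$ be the least power of two for which some $\mathcal I(e,t)$ has weight greater than $w/2$, and fix such an $e$. Write $|\cdot|_*:=\|\cdot\|_{e,t}$ and $\mathcal O:=\{p\mid|p-e|_*\le\beta\}$.

Draw $\ell$ from Lemma~\ref{lem:random} for $|\cdot|_*$, and use two tests to decide whether $|\ell(\zeta-e)|\le2\alpha$. A \emph{mistake} is the event that the answer is yes although $\zeta\notin\mathcal O$. Its probability is at most $2n^2\alpha/\beta=\delta$. If the answer is yes, we delete every $c$ with $S_c\cap\mathcal O=\emptyset$, and we choose a point $z_c\in S_c\cap\mathcal O$ for each remaining $c$. We then follow the first of these alternatives that applies.

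\begin{enumerate}
\item \emph{The answer is no.} Then $|\zeta-e|_*>2\alpha$. For $c\in\mathcal I(e,t)$, every $p\in S_c$ satisfies $|p-e|_*\le\alpha+\Lambda\eta\le2\alpha$, so $\zeta\notin S_c$. Delete $\mathcal I(e,t)$, which leaves weight less than $w/2$.

\item \emph{Some remaining $c$ has $t_c\ge t$.} Return this $c$. We have $\|v\|_{c,t_c}\le\Lambda\|v\|_{z_c,t}\le\Lambda^2|v|_*$ for all $v$. If there was no mistake, then $|\zeta-z_c|_*\le2\beta$, so $\|\zeta-c\|_{c,t_c}\le2\beta\Lambda^2+\eta\le\theta$.

\item \emph{The remaining weight is at most $0.9w$.} End the step.

\item \emph{Otherwise.} Every remaining $c$ has $t_c\le t/2$, so $|v|_*\le\Lambda\|v\|_{z_c,t_c}\le\Lambda^2\|v\|_{c,t_c}$. Thus $S_c$ lies within $|\cdot|_*$-distance $\Lambda^2\eta$ of $c$. In particular, $|c-e|_*\le\beta+\Lambda^2\eta\le\frac12$, and hence $\|v\|_{c,t/2}\le2\Lambda|v|_*$. The remaining $c'$ with $|c'-c|_*\le\alpha/(2\Lambda)$ therefore belong to $\mathcal I(c,t/2)$. By the minimality of $t$, their total weight is at most $w/2$.

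Consider a new functional $\ell'$ from Lemma~\ref{lem:random} for $|\cdot|_*$, and the closed intervals $J_c:=\ell'(S_c)$. If $J_c$ meets $J_{c'}$, then $|\ell'(c-c')|\le2\Lambda^2\eta$. When $|c-c'|_*>\alpha/(2\Lambda)$, this has probability at most $4n^2\Lambda^3\eta/\alpha=0.1$. By averaging, we can fix $\ell'$, without looking at $\zeta$, so that
\[
\sum_{(c,c'):\ J_c\cap J_{c'}\ne\emptyset}w_cw_{c'}\le(0.5+0.1)\,w^2 .
\]
The intervals that contain any given real number then have total weight at most $\sqrt{0.6}\,w<0.8w$.

Let $\chi$ be the least number such that the intervals contained in $(-\infty,\chi]$ have weight at least $0.1w$. Test whether $\ell'(\zeta)\le\chi$. If not, delete the representatives of those intervals. If so, delete every $c$ with $J_c\subset(\chi,\infty)$. In the latter case, each surviving interval either lies in $(-\infty,\chi)$ or contains $\chi$. In both cases the remaining weight is at most $0.9w$.
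\end{enumerate}

Every step that does not return multiplies the weight of $\mathcal I$ by at most $0.9$. This weight is at most $1$ initially, and it is at least $w_c$ as long as $c\in\mathcal I$. This proves Part 1. In the absence of mistakes, no $c$ with $\zeta\in S_c$ is ever deleted. If $\zeta\in Z$, such a $c$ exists, so $\mathcal I$ never becomes empty and the procedure ends in the second alternative. This proves Part 2.\qed

\end{document}
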